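\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

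\newtheorem{myDef}{Definition}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myCoro}{Corollary}

\begin{document}

\title{A Short Proof of the Free Energy Formula\\for Noisy Multi-Measurement Vector Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-measurement vector (MMV) problems ask for several sparse signals with a common support to be recovered from noisy linear measurements. Zhu, Baron, and Krzakala used the replica method to compute the free energy of two MMV settings, one with independent Gaussian matrices and one with a shared Gaussian matrix, and they found the same formula in both. A short rigorous proof of this formula is given. It covers both settings at once, for every number of signals, sparsity rate, measurement rate, and positive noise variance. The main step shows that one more measurement carries almost as much information as a Gaussian channel whose input power is the current estimation error. This step uses the logarithmic Sobolev inequality after the noise is split into two halves, and it needs no estimate of overlaps or posterior correlations. The formula then follows from a telescoping sum. The minimum mean squared error (MMSE) is shown to converge to the maximizer of the formula whenever the maximizer is unique. Block sparse and complex compressed sensing are covered by the same proof.
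\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a sparse signal from fewer linear measurements than unknowns. The multi-measurement vector (MMV) problem is the version of CS in which $J$ signals share one support, and the case $J=1$ is called the single measurement vector (SMV) problem. Building on replica analyses of SMV~\cite{Tanaka,GuoVerdu}, Zhu, Baron, and Krzakala~\cite{ZBK} studied two MMV settings: ({\em i}) each signal has its own Gaussian matrix, and ({\em ii}) one Gaussian matrix measures all the signals. Their main theorem gives a single free energy formula for both settings, and the minimum mean squared error (MMSE) is read off from its maximizer. Their derivation assumes self-averaging, the replica trick, and replica symmetry.

Rigorous proofs of such formulas came first for SMV. Barbier et al.~\cite{BDMK} combined interpolation with spatial coupling. Reeves and Pfister~\cite{RP} added measurements one at a time, using a conditional central limit theorem~\cite{ReevesCLT} and a single-crossing hypothesis on the prior. Barbier and Macris~\cite{BM} introduced adaptive interpolation, which gives the simplest earlier proof that we know. Generalized linear models have been treated by that method~\cite{BKMMZ} and by Hamilton--Jacobi equations~\cite{ChenXia}. For vector-valued signal entries and a shared matrix, the closest work is by Aubin et al.~\cite{Aubin}, who list MMV among the possible applications. Their theorem is stated for bounded priors and bounded scalar activations, under a technical assumption. They point out that boundedness can be relaxed by approximation, and that later work such as~\cite{ReevesMTP} circumvents the assumption. That route relies on the concentration of a matrix of overlaps~\cite{BarbierOverlap,ReevesMTP}.

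Our contribution is a shorter proof. First, we show in a few lines that the unpredictable part of a new measurement is nearly independent of the new matrix row. The device is to split the noise into two halves inside the logarithmic Sobolev inequality, and to our knowledge this step is new. It replaces the conditional central limit theorem of the incremental approach and the overlap estimates of the interpolation approach. Second, we deduce the formula of~\cite{ZBK} for both settings from one finite scalar recursion, without truncating the prior or restricting the number of fixed points. Finally, we prove the accompanying claims of~\cite{ZBK} about the MMSE, block sparse SMV, and complex SMV. The ideas that we take from earlier work are credited in Remark~2.

Section~\ref{sec:model} sets up the models, and Section~\ref{sec:main} states the key lemma and the results. The lemma is proved in Section~\ref{sec:lemma} and the theorem in Section~\ref{sec:theorem}. Section~\ref{sec:conclusion} concludes, and the MMSE is treated in the Appendix.

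{\bf Notations:} Matrices are bold upper case and vectors are bold lower case. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $a_+=\max(a,0)$. Mutual information, differential entropy, and relative entropy are $I$, $h$, and $\KL$, all in nats. Also, $\mmse(\vx|\Y)=\E\|\vx-\E[\vx|\Y]\|^2$.

\section{Signal and Measurement Models}\label{sec:model}

{\bf Signal model}: Fix $J\geq1$ and $\rho\in[0,1]$. The signals $\underline{\vs}^1,\dots,\underline{\vs}^J$ are the columns of a matrix $\bS\in\RR^{N\times J}$. Its rows $\vs_1^T,\dots,\vs_N^T$ are independent and identically distributed (i.i.d.) with the Bernoulli-Gaussian law
\begin{equation}\label{eq:prior}
P=\rho\,\mathcal{N}(0,\bI_J)+(1-\rho)\,\delta_0 .
\end{equation}

{\bf Measurement models}: Fix $\Delta>0$. We observe matrices $\underline{\bF}^j\in\RR^{M\times N}$, each with i.i.d. $\mathcal{N}(0,1/N)$ entries, and the vectors
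\begin{equation}\label{eq:model}
\underline{\vy}^j=\underline{\bF}^j\underline{\vs}^j+\underline{\vz}^j,\qquad j=1,\dots,J.
\end{equation}
The noise entries are i.i.d. $\mathcal{N}(0,\Delta)$. The signal, the collection of matrices, and the noise are independent.

\begin{myDef}[MMV-1]
The matrices $\underline{\bF}^1,\dots,\underline{\bF}^J$ are independent.
\end{myDef}
\begin{myDef}[MMV-2]
The matrices $\underline{\bF}^1,\dots,\underline{\bF}^J$ coincide.
\end{myDef}
\begin{myDef}[Large system limit]
$N\to\infty$ and $M/N\to R\in(0,\infty)$, while $J$, $\rho$, and $\Delta$ stay fixed.
\end{myDef}

{\bf A common form}: Collect the $\mu$-th entries of $\underline{\vy}^1,\dots,\underline{\vy}^J$ into $\vy_\mu\in\RR^J$, which we call one measurement. In both settings,
\begin{equation}\label{eq:common}
\vy_\mu=\bT(\bS)^T\vf_\mu+\vz_\mu,\qquad \vf_\mu\sim\mathcal{N}(0,\bI/N),\quad \vz_\mu\sim\mathcal{N}(0,\Delta\bI_J),
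\end{equation}
where all the $\vf_\mu$ and $\vz_\mu$ are independent. In MMV-2, $\vf_\mu$ is the $\mu$-th row of the shared matrix and $\bT(\bX)=\bX$. In MMV-1, $\vf_\mu$ stacks the $\mu$-th rows of the $J$ matrices, and $\bT(\bX)$ is the $NJ\times J$ block diagonal matrix whose blocks are the columns of $\bX$. The map $\bT$ is linear, and
\begin{equation}\label{eq:T}
\|\bT(\bX)\|=\|\bX\|,\qquad \bT(\bX)^T\bT(\bX)=\Pi(\bX^T\bX),
\end{equation}
where $\Pi$ is a linear map that fixes $\bI_J$ and does not increase the norm. Indeed, $\Pi$ keeps only the diagonal in MMV-1, and it is the identity in MMV-2.

{\bf Constants}: Fix $\bar R\geq R+1$ such that $M\leq\bar RN$ for all $N$, and put $K=1+\bar R/\Delta$. Below, $0\leq m\leq\bar RN$. The letter $C$ and the symbol $O(\cdot)$ denote bounds that depend only on $J$, $\rho$, $\Delta$, and $\bar R$.

\section{Information Theoretic Analyses for MMV Settings}\label{sec:main}

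\subsection{Background and main results}

The partition function of~\cite{ZBK} is the density of the measurements given the matrices,
\begin{equation*}
Z=\int\prod_{\mu=1}^M\frac{\e^{-\|\vy_\mu-\bT(\bX)^T\vf_\mu\|^2/(2\Delta)}}{(2\pi\Delta)^{J/2}}\,dP^{\otimes N}(\bX),
\end{equation*}
and the free energy is the limit of $\frac1N\E\log Z$. To evaluate it, we use elementary properties of entropy and three classical facts.

\begin{itemize}
\item {\em I-MMSE relation}~\cite[Theorem 2]{GSV}, applied to the conditional law given $\Y$. If $\E\|\vx\|^2<\infty$ and $\vw$ is standard Gaussian and independent of $(\vx,\Y)$, then
\begin{equation}\label{eq:immse}
I(\vx;\sqrt t\,\vx+\vw|\Y)=\frac12\int_0^t\mmse(\vx|\Y,\sqrt u\,\vx+\vw)\,du.
\end{equation}
\item {\em Logarithmic Sobolev inequality}~\cite{Gross}. If a probability measure $\nu$ has a positive $C^1$ density $g$ with respect to $\gamma=\mathcal{N}(0,\bI/N)$, then
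\begin{equation}\label{eq:lsi}
\KL(\nu\|\gamma)\leq\frac1{2N}\int\|\nabla\log g\|^2\,d\nu.
\end{equation}
\item {\em Efron--Stein inequality}~\cite[Theorem 3.1]{BLM}. Let $\Lambda$ be a square integrable function of independent blocks, and let $\Lambda^{(k)}$ be its value after block $k$ is replaced by an independent copy. Then
\begin{equation}\label{eq:es}
\Var\Lambda\leq\sum_k\E\big(\Lambda-\Lambda^{(k)}\big)_+^2.
\end{equation}
\end{itemize}

{\bf Side channel}: Let $\Y_m=(\vf_\mu,\vy_\mu)_{\mu\leq m}$. For $t\geq0$, let $\bV_t=\sqrt t\,\bS+\bW$, where $\bW$ is an independent standard Gaussian matrix, and let $\Y_{m,t}=(\Y_m,\bV_t)$. Define
\begin{equation*}
I_m(t)=I(\bS;\Y_{m,t}),\qquad D_m(t)=\frac{\mmse(\bS|\Y_{m,t})}{NJ},\qquad i(t)=\frac{I_0(t)}{N}.
\end{equation*}
Thus $i(t)$ is the information in one row of $\bV_t$, and it does not depend on $N$. The MMSE of~\eqref{eq:model} is $D_M(0)$. Since $-\E\log Z$ is the entropy of the measurements given the matrices,
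\begin{equation}\label{eq:ZI}
\E\log Z=-I_M(0)-\frac{MJ}{2}\log(2\pi\e\Delta).
\end{equation}

Two independent side channels of strengths $t$ and $u$ are equivalent to one of strength $t+u$. Hence $D_m(t)\in[0,\rho]$ is nonincreasing in $t$ as well as in $m$. We will often use
\begin{equation}\label{eq:basic}
I_m(t')-I_m(t)=\frac{NJ}2\int_t^{t'}D_m(u)\,du,\qquad
\int_0^K[D_m(t)-D_m(t+\delta)]\,dt\leq\rho\delta\quad(\delta>0).
\end{equation}
The first relation is~\eqref{eq:immse}, and the second holds because its left side is at most $\int_0^\delta D_m$. In particular, $i$ and $I_m/N$ are nondecreasing, concave, and $(J\rho/2)$-Lipschitz.

{\bf Evaluating the free energy}: Relation~\eqref{eq:basic} describes how the information grows with $t$. Our key lemma describes how it grows with $m$.

\begin{myLemma}[One more measurement]\label{lem:key}
In both MMV-1 and MMV-2, the deficit
\begin{equation}\label{eq:deficit}
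\varepsilon_m(t)=\frac J2\log\Big(1+\frac{D_m(t)}\Delta\Big)-\big[I_{m+1}(t)-I_m(t)\big]
\end{equation}
is nonnegative, and $\int_0^K\varepsilon_m(t)\,dt\leq CN^{-1/4}$.
\end{myLemma}

Section~\ref{sec:lemma} contains the proof. The two growth laws are the same in the two settings, and Section~\ref{sec:theorem} shows that they determine the free energy.

\begin{myTheorem}[Free energy for MMV]\label{th:main}
Let $\vg\sim\mathcal{N}(0,\bI_J)$, and for $E\geq0$ define
\begin{align}
\mathcal{F}(E)={}&-\frac{JR}2\Big\{\log[2\pi(\Delta+E)]+\frac\Delta{E+\Delta}\Big\}+\frac{JR(1-\rho)}{2(R+E+\Delta)}\nonumber\\
&+\rho\,\E\log\Big[\rho\Big(\frac{E+\Delta}{R+E+\Delta}\Big)^{J/2}+(1-\rho)\,\e^{-\frac{R\|\vg\|^2}{2(E+\Delta)}}\Big]\nonumber\\
&+(1-\rho)\,\E\log\Big[\rho\Big(\frac{E+\Delta}{R+E+\Delta}\Big)^{J/2}+(1-\rho)\,\e^{-\frac{R\|\vg\|^2}{2(R+E+\Delta)}}\Big].\label{eq:F}
\end{align}
In the large system limit, both MMV-1 and MMV-2 satisfy
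\begin{equation*}
\lim_{N\to\infty}\frac1N\E\log Z=\max_{E\geq0}\mathcal{F}(E),\qquad \Var\Big(\frac1N\log Z\Big)\leq\frac CN.
\end{equation*}
\end{myTheorem}

{\bf MMSE}: The variable $E$ has the meaning assigned to it in~\cite{ZBK}, as we show in the Appendix.

\begin{myCoro}\label{cor:mmse}
In both settings, every limit point of the MMSE $D_M(0)$ lies between the smallest and the largest maximizer of $\mathcal{F}$. For fixed $J$, $\rho$, and $\Delta$, the maximizer is unique for all but countably many $R$. Whenever it is unique, the MMSEs of MMV-1 and MMV-2 both converge to it.
\end{myCoro}

{\bf Remark 1:} Expression~\eqref{eq:F} is the one in~\cite[Theorem 1]{ZBK}. There it arises as a replica potential, whose maximum is the free energy and whose maximizer is the MMSE. Theorem~\ref{th:main} and Corollary~\ref{cor:mmse} prove these two assertions, and the variance bound proves the self-averaging assumed there. No result of~\cite{ZBK} is used.

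{\bf Remark 2:} Several ingredients have precedents. For $J=1$ and $t=0$, Reeves and Pfister~\cite[Theorem 2]{RP} proved a version of Lemma~\ref{lem:key} that averages over $m$ instead of $t$. They also bounded the variance of the information density, and the Appendix follows them in differentiating with respect to $R$. The splitting~\eqref{eq:split} is used by Reeves~\cite{ReevesCLT}. Aras et al.~\cite{Aras} bound mutual information through~\eqref{eq:lsi}. Controlling a quantity on average over side information by a fixed information budget, as in~\eqref{eq:first}, is in the spirit of Montanari~\cite{Montanari}. Our proof of~\eqref{eq:second} is a one-step version, without It\^o calculus, of the variance inequality that Reeves~\cite{ReevesMTP} derived from the pointwise I-MMSE relation~\cite{VW}. The two paths in Section~\ref{sec:theorem}, the averaging over their starting point, and the final use of concavity follow adaptive interpolation~\cite{BM}. Unlike that method, we do not differentiate an interpolating Hamiltonian or prove that overlaps concentrate.

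{\bf Link to SMV with block sparse signal:} Suppose that $\operatorname{vec}(\bS)$ is measured by a dense $MJ\times NJ$ matrix with i.i.d. $\mathcal{N}(0,\frac1{NJ})$ entries. Grouping its rows $J$ at a time gives~\eqref{eq:common} with $\bT(\bX)=J^{-1/2}\,\bI_J\otimes\operatorname{vec}(\bX)$, and~\eqref{eq:T} holds with $\Pi(\bG)=\frac1J(\operatorname{tr}\bG)\bI_J$. Our proofs use the setting only through~\eqref{eq:common}, \eqref{eq:T}, and the symmetry relation~\eqref{eq:sym} below. That relation holds here for the same reason as in MMV. Therefore Theorem~\ref{th:main} and Corollary~\ref{cor:mmse} apply.

\subsection{Extension to complex SMV}

Let $J=2$, and regard the columns $\vx^1,\vx^2$ of $\bX$ as the real and imaginary parts of a complex vector.

{\bf Real measurement matrix:} This problem is MMV-2.

{\bf Complex measurement matrix:} If the real and imaginary parts of the matrix entries are i.i.d. $\mathcal{N}(0,\frac1{2N})$, then~\eqref{eq:common} and~\eqref{eq:T} hold with
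\begin{equation*}
\bT(\bX)=\frac1{\sqrt2}\begin{bmatrix}\vx^1&\vx^2\\-\vx^2&\vx^1\end{bmatrix},\qquad \Pi(\bG)=\frac12(\operatorname{tr}\bG)\bI_2 .
\end{equation*}
Multiplying the signal and all the noises by $\sqrt{-1}$ preserves the model. A symmetric $2\times2$ matrix that commutes with a quarter turn is a multiple of $\bI_2$, so~\eqref{eq:sym} holds. Theorem~\ref{th:main} and Corollary~\ref{cor:mmse} apply again.

\section{Proof of Lemma~\ref{lem:key}}\label{sec:lemma}

Fix $m$ and $t\in[0,K]$. Write $\Y=\Y_{m,t}$ and $(\vf,\vy,\vz)=(\vf_{m+1},\vy_{m+1},\vz_{m+1})$. Define the estimate, the error, and the Gram matrix of the error by
\begin{equation*}
\widehat\bS=\E[\bS|\Y],\qquad \bU=\bS-\widehat\bS,\qquad \bG=\frac1N\bU^T\bU .
\end{equation*}
The model is invariant under permuting the $J$ channels and under changing the sign of one channel. Hence $\E\bG$ commutes with all signed permutation matrices. Its trace is $JD_m(t)$, so
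\begin{equation}\label{eq:sym}
\E\bG=D_m(t)\,\bI_J .
\end{equation}

{\bf Splitting the deficit:} Let $\vr=\vy-\bT(\widehat\bS)^T\vf=\bT(\bU)^T\vf+\vz$. Since $\vf$ is independent of $(\bS,\Y)$,
\begin{equation}\label{eq:increment}
I_{m+1}(t)-I_m(t)=h(\vy|\Y,\vf)-h(\vz)=h(\vr|\Y,\vf)-h(\vz).
\end{equation}
We have $\E\|\vr\|^2=J(\Delta+D_m(t))$, and a Gaussian vector maximizes entropy for a given second moment. Thus $\varepsilon_m(t)\geq0$.

Given $(\bS,\Y)$, the vector $\vr$ is Gaussian with covariance $\Delta\bI_J+\Pi(\bG)$. Conditioning reduces entropy, so
\begin{equation*}
h(\vr|\Y,\vf)=h(\vr|\Y)-I(\vf;\vr|\Y)\geq\frac12\E\log\det\big[2\pi\e(\Delta\bI_J+\Pi(\bG))\big]-I(\vf;\vr|\Y).
\end{equation*}
The function $\log\det(\Delta\bI_J+\cdot)$ is $(\sqrt J/\Delta)$-Lipschitz on positive semidefinite matrices, and $\Pi(\E\bG)=D_m(t)\bI_J$. Therefore
\begin{equation}\label{eq:split}
\varepsilon_m(t)\leq I(\vf;\vr|\Y)+C\,\E\|\bG-\E\bG\| .
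\end{equation}
We bound the integrals of these two terms in turn.

{\bf The first term:} Let $\varphi$ be the density of $\vz$. The density of $\vr$ given $(\vf,\Y)$ is the average of $\varphi(\vr-\bT(\bU)^T\vf)$ over the law of $\bU$ given $\Y$. It is positive, and we may differentiate under the average because $\nabla\varphi$ is bounded and $\bU$ is integrable. By Bayes' rule,
\begin{equation*}
\nabla_{\vf}\log p(\vr|\vf,\Y)=\frac1\Delta\E[\bT(\bU)\vz\,|\,\Y,\vf,\vr].
\end{equation*}
The law of $\vf$ given $(\vr,\Y)$ has density $p(\vr|\vf,\Y)/p(\vr|\Y)$ with respect to $\mathcal{N}(0,\bI/N)$. Applying~\eqref{eq:lsi} to this law and averaging gives
\begin{equation}\label{eq:afterlsi}
I(\vf;\vr|\Y)\leq\frac1{2N\Delta^2}\,\E\big\|\E[\bT(\bU)\vz\,|\,\Y,\vf,\vr]\big\|^2 .
\end{equation}

Now write $\vz=\vz'+\vz''$ with independent $\mathcal{N}(0,\frac\Delta2\bI_J)$ halves, and put
\begin{equation*}
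\vy'=\bT(\bS)^T\vf+\vz',\qquad \bB=\E[\bU|\Y,\vf,\vy'].
\end{equation*}
The two halves are exchangeable given $(\bS,\Y,\vf,\vz)$. Also, $\vr$ is a function of $(\Y,\vf,\vy',\vz'')$, and $\vz''$ is independent of $(\bS,\Y,\vf,\vy')$. These observations give, in order,
\begin{equation*}
\E[\bT(\bU)\vz\,|\,\Y,\vf,\vr]=2\,\E[\bT(\bU)\vz''\,|\,\Y,\vf,\vr]=2\,\E[\bT(\bB)\vz''\,|\,\Y,\vf,\vr].
\end{equation*}
Since $\vz''$ is independent of $\bB$, we have $\E\|\bT(\bB)\vz''\|^2=\frac\Delta2\E\|\bB\|^2$. Jensen's inequality and the Pythagorean theorem turn~\eqref{eq:afterlsi} into
\begin{equation*}
I(\vf;\vr|\Y)\leq\frac{\E\|\bB\|^2}{N\Delta}=\frac{\mmse(\bS|\Y_m,\bV_t)-\mmse(\bS|\Y_m,\vf,\vy',\bV_t)}{N\Delta}.
\end{equation*}
We integrate over $t$ using~\eqref{eq:immse}, and then apply the chain rule:
\begin{align}
\int_0^KI(\vf;\vr|\Y)\,dt&\leq\frac2{N\Delta}\big[I(\bS;\bV_K|\Y_m)-I(\bS;\bV_K|\Y_m,\vf,\vy')\big]\nonumber\\
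&\leq\frac2{N\Delta}I(\bS;\vf,\vy'|\Y_m)\leq\frac{2[h(\vy')-h(\vz')]}{N\Delta}\leq\frac J{N\Delta}\log\Big(1+\frac{2\rho}\Delta\Big).\label{eq:first}
\end{align}

{\bf A variance bound:} For the second term in~\eqref{eq:split}, we need to know that log-likelihoods concentrate.

\begin{myLemma}\label{lem:var}
Let $\bL$ be a deterministic $J\times J'$ matrix with $0\leq J'\leq J+1$ and $\|\bL\|^2\leq JK+1$, and let $\bW$ be an independent $N\times J'$ standard Gaussian matrix. Let $\Lambda$ be the logarithm of the density of $(\vy_1,\dots,\vy_m,\bS\bL+\bW)$ given $(\vf_1,\dots,\vf_m)$, evaluated at the observed values. Then $\Var\Lambda\leq CN$.
\end{myLemma}

\begin{IEEEproof}
Up to an additive constant, $\Lambda=\log\int\e^{-H}dP^{\otimes N}$, where
\begin{equation*}
H(\bX)=\frac1{2\Delta}\sum_{\mu\leq m}\|\bT(\bS-\bX)^T\vf_\mu+\vz_\mu\|^2+\frac12\sum_{l\leq N}\|\bL^T(\vs_l-\vx_l)+\vw_l\|^2
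\end{equation*}
and $\vx_l^T,\vw_l^T$ are the rows of $\bX,\bW$. This logarithm lies between $-\int H\,dP^{\otimes N}$ and $0$, so it is square integrable. We apply~\eqref{eq:es} to the $m+N$ blocks $(\vf_\mu,\vz_\mu)$ and $(\vs_l,\vw_l)$. In this proof, primes denote values after one block is resampled.

Draw $\bX$ from the posterior given the original observations, which is proportional to $\e^{-H}dP^{\otimes N}$. By Jensen's inequality,
\begin{equation*}
\Lambda-\Lambda'=-\log\E_{\bX}\,\e^{H(\bX)-H'(\bX)}\leq\E_{\bX}[H'(\bX)-H(\bX)].
\end{equation*}
So it suffices to prove $\E(H'(\bX)-H(\bX))_+^2\leq C$ for each block. Note that $\bX$ and $\bS$ have the same joint law with the original observations, and that $P$ has finite fourth moments.

If $(\vf_\mu,\vz_\mu)$ is resampled, then $H'(\bX)-H(\bX)\leq\frac1{2\Delta}\|\bT(\bS-\bX)^T\vf_\mu'+\vz_\mu'\|^2$. The second moment of this bound is at most $C(1+\E\|\bS-\bX\|^4/N^2)\leq C$.

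If $(\vs_l,\vw_l)$ is resampled, then the stacked measurements move by $\bA(\vs_l'-\vs_l)$, where $\bA\in\RR^{mJ\times J}$ depends only on the $\vf_\mu$. By~\eqref{eq:T}, the entries of $\bA$ are centered Gaussians of variance at most $1/N$, so $\E\|\bA\|^4\leq C$. Let $\widetilde\vz$ stack the residuals $\vy_\mu-\bT(\bX)^T\vf_\mu$. Then
\begin{equation*}
H'(\bX)-H(\bX)\leq\frac1\Delta(\vs_l'-\vs_l)^T\bA^T\widetilde\vz+\frac1{2\Delta}\|\bA\|^2\|\vs_l'-\vs_l\|^2+\frac12\|\bL^T(\vs_l'-\vx_l)+\vw_l'\|^2 .
\end{equation*}
The residuals have the same joint law with $\bA$ as the true noise, so $\E\|\bA^T\widetilde\vz\|^4\leq3\Delta^2\E\|\bA\|^4\leq C$. Each of the three terms thus has a bounded second moment, by the Cauchy--Schwarz inequality for the first and by independence for the second.
\end{IEEEproof}

{\bf The second term:} Fix a unit vector $\vv\in\RR^J$, and let $\delta=N^{-1/4}$. Consider one further observation $\vo=\sqrt\delta\,\bS\vv+\vw$, with an independent $\vw\sim\mathcal{N}(0,\bI_N)$. Let $p$ be its density given $\Y$, let $q$ be the density of $\mathcal{N}(\sqrt\delta\,\widehat\bS\vv,\bI_N)$, and put $\xi=\log[p(\vo)/q(\vo)]$. Expanding the square in $\log q(\vo)$ gives
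\begin{equation}\label{eq:pointwise}
\frac{\delta N}2\,\vv^T\bG\vv=\xi-\log p(\vo)-\sqrt\delta\,\vw^T\bU\vv-\frac12\|\vw\|^2-\frac N2\log(2\pi).
\end{equation}
Here $\log p(\vo)$ is the difference of the variables $\Lambda$ in Lemma~\ref{lem:var} for $\bL=[\sqrt t\,\bI_J,\sqrt\delta\,\vv]$ and for $\bL=\sqrt t\,\bI_J$. Hence every term on the right other than $\xi$ has variance at most $CN$.

To control $\xi$, we take expectations in~\eqref{eq:pointwise} and use~\eqref{eq:sym}:
\begin{equation*}
\E\xi=\frac{\delta N}2D_m(t)-I(\bS\vv;\vo|\Y)\leq\frac{\delta N}2[D_m(t)-D_m(t+\delta)].
\end{equation*}
The inequality follows from~\eqref{eq:immse}. Indeed, for $u\leq\delta$ the pair $(\Y,\sqrt u\,\bS\vv+\vw)$ is a degraded version of $\Y_{m,t+\delta}$, and $\mmse(\bS\vv|\Y_{m,t+\delta})=ND_m(t+\delta)$ by~\eqref{eq:sym}. Moreover, $\E\,\e^{-\xi}=1$, which implies $\E\xi\geq0$ and $\E(-\xi)_+\leq1$. Thus $\E|\xi-\E\xi|=2\E(\E\xi-\xi)_+\leq2\E\xi+2$. Centering~\eqref{eq:pointwise} now yields
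\begin{equation*}
\E|\vv^T(\bG-\E\bG)\vv|\leq\frac C{\delta\sqrt N}+2[D_m(t)-D_m(t+\delta)].
\end{equation*}
By polarization, each entry of $\bG-\E\bG$ is a fixed linear combination of at most two such quadratic forms. So~\eqref{eq:basic} gives
\begin{equation}\label{eq:second}
\int_0^K\E\|\bG-\E\bG\|\,dt\leq C\Big(\frac1{\delta\sqrt N}+\delta\Big)\leq CN^{-1/4}.
\end{equation}
Lemma~\ref{lem:key} follows from~\eqref{eq:split}, \eqref{eq:first}, and~\eqref{eq:second}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{sec:theorem}

The variance bound is Lemma~\ref{lem:var} with $J'=0$. It remains to find the limit of the mean.

{\bf Rewriting the formula:} Define
\begin{equation*}
\psi(R,E)=i\Big(\frac R{\Delta+E}\Big)+\frac{JR}2\Big[\log\Big(1+\frac E\Delta\Big)-\frac E{\Delta+E}\Big],\qquad \Psi(R)=\min_{0\leq E\leq\rho}\psi(R,E).
\end{equation*}
A row $\vv$ of $\bV_t$ has density
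\begin{equation*}
p(\vv)=(2\pi)^{-J/2}\,\e^{-\frac{\|\vv\|^2}{2(1+t)}}\,b(\vv),\qquad b(\vv)=\rho(1+t)^{-J/2}+(1-\rho)\,\e^{-\frac{t\|\vv\|^2}{2(1+t)}} .
\end{equation*}
Since $\E\|\vv\|^2=J(1+\rho t)$,
\begin{equation*}
-i(t)=\E\log p(\vv)+\frac J2\log(2\pi\e)=\frac{Jt(1-\rho)}{2(1+t)}+\E\log b(\vv).
\end{equation*}
The row $\vv$ is distributed as $\sqrt{1+t}\,\vg$ with probability $\rho$, and as $\vg$ otherwise. Setting $t=R/(\Delta+E)$ and comparing with~\eqref{eq:F}, we obtain
\begin{equation}\label{eq:Fpsi}
\mathcal{F}(E)=-\psi(R,E)-\frac{JR}2\log(2\pi\e\Delta).
\end{equation}
The explicit expression also shows that $i$ is $C^1$ on $(0,\infty)$. We have
\begin{equation}\label{eq:dE}
\frac{\partial\psi}{\partial E}=\frac R{(\Delta+E)^2}\Big[\frac{JE}2-i'\Big(\frac R{\Delta+E}\Big)\Big],\qquad 0\leq i'\leq\frac{J\rho}2,
\end{equation}
so $\psi$ is strictly increasing for $E>\rho$. By~\eqref{eq:ZI}, \eqref{eq:Fpsi}, and the continuity of $\Psi$, it is enough to prove
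\begin{equation}\label{eq:goal}
\frac1NI_M(0)=\Psi(R_N)+O(N^{-1/8}),\qquad R_N=M/N.
\end{equation}

{\bf Trading measurements for side information:} Let $a:[0,\rho]\to[0,\rho]$ be either a constant function or the identity. Start from $t_M=\tau\in[0,N^{-1/8}]$, and for $m=M-1,\dots,0$ set
\begin{equation*}
d_m=D_m(t_{m+1}),\qquad t_m=t_{m+1}+\frac1{N(\Delta+a(d_m))}.
\end{equation*}
Each step is at most $1/(N\Delta)$, so all the $t_m$ lie in $[0,K]$. By~\eqref{eq:deficit}, \eqref{eq:basic}, and the monotonicity of $D_m$,
\begin{equation}\label{eq:step}
\Big|I_{m+1}(t_{m+1})-I_m(t_m)-\frac J2\Big[\log\Big(1+\frac{d_m}\Delta\Big)-\frac{d_m}{\Delta+a(d_m)}\Big]\Big|\leq\eta_m(t_{m+1}),
\end{equation}
where $\eta_m(t)=\varepsilon_m(t)+\frac J{2\Delta}[D_m(t)-D_m(t+\frac1{N\Delta})]\geq0$. Lemma~\ref{lem:key} and~\eqref{eq:basic} give $\int_0^K\eta_m\leq CN^{-1/4}$.

Because $D_m$ is nonincreasing, the step $t_m-t_{m+1}$ is a nondecreasing function of $t_{m+1}$. By induction, $t_m(\tau')-t_m(\tau)\geq\tau'-\tau$ whenever $\tau'\geq\tau$. The preimage of an interval under $\tau\mapsto t_m(\tau)$ is therefore no longer than the interval, and
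\begin{equation*}
\int_0^{N^{-1/8}}\frac1N\sum_{m<M}\eta_m(t_{m+1}(\tau))\,d\tau\leq\frac1N\sum_{m<M}\int_0^K\eta_m(t)\,dt\leq CN^{-1/4}.
\end{equation*}
Choose $\tau$ for which the integrand on the left is at most $CN^{-1/8}$. The differences in~\eqref{eq:step} telescope to $I_M(\tau)-Ni(t_0)$. Since $I_M/N$ and $i$ are Lipschitz, we obtain
\begin{equation}\label{eq:sum}
\frac{I_M(0)}N=i\Big(\frac1M\sum_{m<M}\frac{R_N}{\Delta+a(d_m)}\Big)+\frac{JR_N}{2M}\sum_{m<M}\Big[\log\Big(1+\frac{d_m}\Delta\Big)-\frac{d_m}{\Delta+a(d_m)}\Big]+O(N^{-1/8}).
\end{equation}

{\bf Upper bound:} Take $a\equiv E$, where $E$ minimizes $\psi(R_N,\cdot)$. The function $d\mapsto\log(1+d/\Delta)-d/(\Delta+E)$ is largest at $d=E$. Hence the right side of~\eqref{eq:sum} is at most $\Psi(R_N)+O(N^{-1/8})$.

{\bf Lower bound:} Take $a(d)=d$. By the concavity of $i$, the right side of~\eqref{eq:sum} is at least
\begin{equation*}
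\frac1M\sum_{m<M}\psi(R_N,d_m)-O(N^{-1/8})\geq\Psi(R_N)-O(N^{-1/8}).
\end{equation*}
This proves~\eqref{eq:goal} and the theorem.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

We proved the free energy formula of Zhu, Baron, and Krzakala for both MMV settings, and we identified its maximizer, when unique, with the limiting MMSE. The proof also explains why the settings agree. A new measurement sees the Gram matrix of the current error in MMV-2, and only the diagonal of that matrix in MMV-1. This matrix is close to a multiple of the identity for most strengths of the side channel, so the two measurements are almost equally informative. The same argument covers block sparse SMV and complex SMV. We made no attempt to optimize the rate in~\eqref{eq:goal}.

\appendix

This appendix proves Corollary~\ref{cor:mmse}; Theorem~\ref{th:main} does not depend on it. The MMSE is defined at $t=0$, while Lemma~\ref{lem:key} averages over $t$. We therefore show first that a weak side channel changes little for most $m$.

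{\bf Removing the side channel}: Fix $t\in[0,1]$, and let $(\vf,\vy,\vz)$ belong to measurement $m+1$. Put
\begin{equation*}
\bB=\E[\bS|\Y_{m,t}]-\E[\bS|\Y_m],\qquad \gamma_m=D_m(0)-D_m(t).
\end{equation*}
Then $\E[\bB|\Y_m]=0$ and $\E\langle\bS,\bB\rangle=\E\|\bB\|^2=NJ\gamma_m$. Let $\mathbb{P}$ be the law of $(\Y_m,\vf,\bV_t,\vy)$. Let $\mathbb{Q}$ be the law obtained on replacing $\vy$ by $\bT(\bX)^T\vf+\vz$, where $\bX$ is a fresh sample from the posterior given $\Y_m$ alone. This replacement makes $\bV_t$ and $\vy$ independent given $(\Y_m,\vf)$, and it keeps their conditional marginals. By~\eqref{eq:increment},
\begin{equation*}
\KL(\mathbb{P}\|\mathbb{Q})=I(\vy;\bV_t|\Y_m,\vf)=[I_{m+1}(0)-I_m(0)]-[I_{m+1}(t)-I_m(t)].
\end{equation*}
Consider the statistic $\theta=\vy^T\bT(\bB)^T\vf$. By~\eqref{eq:T}, its mean is $\E\langle\bS,\bB\rangle/N=J\gamma_m$ under $\mathbb{P}$, and $\E\langle\bX,\bB\rangle/N=0$ under $\mathbb{Q}$. Its second moment is at most $C$ under both laws, because $\vy$ and $\bT(\bB)^T\vf$ have bounded fourth moments. Let $p$ and $q$ be the densities of the two laws with respect to a common measure. The Cauchy--Schwarz inequality and the standard bound $\int(\sqrt p-\sqrt q)^2\leq\KL(\mathbb{P}\|\mathbb{Q})$ give
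\begin{equation*}
(J\gamma_m)^2\leq\int\theta^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\leq C\,\KL(\mathbb{P}\|\mathbb{Q}).
\end{equation*}
For $n\leq\bar RN$, summation yields $\sum_{m<n}\gamma_m^2\leq C[I_n(0)-I_n(t)+I_0(t)]\leq CNt$. Hence $\sum_{m<n}\gamma_m\leq CN\sqrt t$.

By Lemma~\ref{lem:key}, some $t\leq N^{-1/8}$ satisfies $\sum_{m<n}\varepsilon_m(t)\leq CN^{7/8}$. We sum~\eqref{eq:deficit} at this $t$, and then use the last bound and the Lipschitz property of $I_n/N$ and $i$. The result is
\begin{equation}\label{eq:area}
\frac1NI_n(0)=\frac J{2N}\sum_{m<n}\log\Big(1+\frac{D_m(0)}\Delta\Big)+O(N^{-1/16}).
\end{equation}

{\bf Differentiating in the measurement rate}: Let $D$ be a limit point of $D_M(0)$, and let $0<u<\min(R,1)$. Apply~\eqref{eq:area} and~\eqref{eq:goal} with $M$ measurements and with $\lfloor(R\pm u)N\rfloor$ measurements. Since $D_m(0)$ is nonincreasing in $m$,
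\begin{equation}\label{eq:sandwich}
\frac{\Psi(R+u)-\Psi(R)}u\leq\frac J2\log\Big(1+\frac D\Delta\Big)\leq\frac{\Psi(R)-\Psi(R-u)}u .
\end{equation}
By~\eqref{eq:dE}, $\partial\psi/\partial E$ is nonpositive at $E=0$ and nonnegative at $E=\rho$. Thus every minimizer $E$ of $\psi(R,\cdot)$ is stationary, that is, $i'(R/(\Delta+E))=JE/2$. At such a point, $\partial\psi/\partial R=\frac J2\log(1+E/\Delta)$.

We now use Danskin's theorem~\cite{Danskin}. If $\psi$ and $\partial\psi/\partial R$ are continuous and $E$ ranges over a compact set, then the right and left derivatives of $\min_E\psi(R,E)$ are, respectively, the least and the greatest value of $\partial\psi/\partial R$ over the minimizers. Letting $u\downarrow0$ in~\eqref{eq:sandwich} therefore places $D$ between the smallest and the largest minimizer of $\psi(R,\cdot)$. By~\eqref{eq:Fpsi}, these minimizers are the maximizers of $\mathcal{F}$.

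Finally, two distinct minimizers make the one-sided derivatives of $\Psi$ differ at $R$. The function $\Psi$ is concave, being a minimum of concave functions of $R$, so this happens for at most countably many $R$.\hfill$\blacksquare$

\end{document}
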